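\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A Short Proof for Linear Reinforcement Learning\\ with Ball Structure Action Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Reinforcement Learning (RL) when the optimal action-value function is linear in $d$ features and the actions at each state fill a ball in feature space. Jia, Jia, Madeka and Foster showed that in this setting, with horizon $H$, an $\epsilon$-optimal policy can be learned from $\tO(H^5d^3/\epsilon^3)$ trajectories. We give a short proof of this guarantee under the same assumptions and feedback, with the slightly better bound $\tO(H^4d^3/\epsilon^3)$. Their parameter estimation and hierarchical exploration are replaced by one projected gradient step per trajectory. The analysis comes down to expanding a squared distance.
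\end{abstract}

\noindent\textbf{Keywords:} Reinforcement Learning, Linear Function Approximation, Online Gradient Ascent

\section{Introduction}

Linearity of the optimal action-value function $Q^*$ does not by itself make RL tractable: exponentially many samples may be needed, even with a simulator \citep{weisz2021}. \citet{jia2023} found a geometric condition that avoids this obstruction, namely that the features available at each state form a Euclidean ball. Their main theorem lets the radius depend on the state. It says that, under a boundedness assumption, their algorithm DiffR-BallRL finds an $\epsilon$-optimal policy from $\tO(H^5d^3/\epsilon^3)$ trajectories, while observing only action sets and total rewards.

The difficulty comes from the varying radii. An experiment at step $h$ measures the unknown parameter $\theta_h^*$ multiplied by the expected radius at that step. An estimate of $\theta_h^*$ made under one policy can therefore be too coarse for another policy that reaches larger balls. DiffR-BallRL deals with this by estimating the expected radii, setting aside those below a threshold, and repeating an experiment whenever one of them doubles. Its analysis tracks all these estimates through the doubling loop and then converts parameter errors into a bound for the greedy policy.

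Our observation is that the radius does not have to be divided out. \emph{The factor that scales the signal at step $h$ also scales the loss at step $h$}, as long as we experiment with the policy we are trying to improve. So we add the raw signal from a single trajectory to the current policy. The expected progress towards an optimal policy is then proportional to the current suboptimality, whatever the radii are.

Our main result, Theorem~\ref{thm-main}, establishes the guarantee of \citet{jia2023} with this simpler algorithm in place of DiffR-BallRL. The assumptions and feedback are unchanged, the running time is polynomial, and the bound improves by a factor of $H$. The proof has no parameter or radius estimates, no perturbation bound for greedy policies, no doubling argument and no separate case for small radii. Concentration is used only once, to choose the best policy from a list.

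\subsection{Organization of the Paper}
Section~\ref{sec-background} fixes the model, and Section~\ref{sec-related} credits the ideas we borrow. Section~\ref{sec-alg} gives the algorithm and the theorem, and Section~\ref{sec-conclusion} concludes. The complete proof is in Appendix~\ref{app-proof}.

\subsection{Notations}
Norms are Euclidean, $B$ is the closed unit ball of $\RR^d$, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. The projection onto $B$ is $\Pi(x)=x/\max\{1,\|x\|\}$. It satisfies $\|\Pi(x)-y\|\le\|x-y\|$ for all $y\in B$. Logarithms are natural, and $\tO$ hides factors polylogarithmic in $d,H,1/\epsilon$ and $1/\delta$.

\section{Background}\label{sec-background}

\subsection{Preliminaries}
We work in a Markov Decision Process (MDP) whose states are split into disjoint layers $\mS_1,\dots,\mS_H$. An episode starts at $s_1\sim\mu$, where $\mu$ may be a point mass. At step $h$ an action $a_h\in\mA(s_h)$ produces a reward $R_h$ with mean $r(s_h,a_h)$ and a next state $s_{h+1}\sim P(\cdot\mid s_h,a_h)$. The learner does not know $\mu$, $r$ or $P$. With $V_{H+1}^*=0$, the optimal value functions satisfy the Bellman equations
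\begin{equation}\label{eq-bellman}
Q_h^*(s_h,a_h)=\EE\big[R_h+V_{h+1}^*(s_{h+1})\,\big|\,s_h,a_h\big],\qquad V_h^*(s)=\max_{a\in\mA(s)}Q_h^*(s,a).
\end{equation}
We write $R=\sum_{h=1}^H R_h$ for the total reward, $J(\pi)=\EE^\pi[R]$ for the value of a policy $\pi$, and $J^*=\EE[V_1^*(s_1)]$ for the optimal value.

\subsection{Our problem setting}
The assumptions and the feedback model are those of the main theorem of \citet{jia2023}. Following them, we identify an action with the displacement of its feature vector from the center of the ball.

\begin{assumption}[Linear $Q^*$]\label{ass-linear}
There are features $\varphi(s,a)\in\RR^d$ and unknown vectors $\theta_1^*,\dots,\theta_H^*\in\RR^d$ with $Q_h^*(s,a)=\langle\varphi(s,a),\theta_h^*\rangle$ for all $h$, $s\in\mS_h$ and $a\in\mA(s)$.
\end{assumption}

\begin{assumption}[Ball Structure]\label{ass-ball}
Each state $s$ has a center $\varphi(s)\in\RR^d$ and a radius $\rho(s)>0$ such that $\mA(s)=\rho(s)B$ and $\varphi(s,a)=\varphi(s)+a$.
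\end{assumption}

\begin{assumption}[Boundedness]\label{ass-bound}
All features have norm at most $1$, and $\|\theta_1^*\|=\dots=\|\theta_H^*\|=\Theta$ for an unknown $\Theta\in[0,1]$. On every trajectory, the total reward $R$ and the total radius $S=\sum_{h=1}^H\rho(s_h)$ lie in $[0,1]$.
\end{assumption}

\begin{definition}[Trajectory Learning]\label{def-trajectory}
In each round the learner submits a policy, which is run for one episode. The learner is then shown $R$ and the sets $\mA(s_1),\dots,\mA(s_H)$, and nothing else. In particular, it can compute $S$.
\end{definition}

\begin{definition}[$\epsilon$-optimal policy]
The suboptimality of $\pi$ is $\Delta(\pi)=J^*-J(\pi)\ge0$. The policy is $\epsilon$-optimal if $\Delta(\pi)\le\epsilon$.
\end{definition}

Like DiffR-BallRL, our algorithm only uses policies that scale a fixed vector by the current radius. For $u=(u_1,\dots,u_H)\in B^H$, \emph{the policy $u$} plays $a_h=\rho(s_h)u_h$ at step $h$.

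\section{Related Literature}\label{sec-related}

The closest work is \citet{jia2023}, and we know of no other proof of their main theorem. We keep three of their ideas. The first is a telescoped Bellman identity, which is an instance of the performance difference lemma of \citet{kakade2002} and which we reprove as Lemma~\ref{lem-identity}. The second is to probe one coordinate at one step and play zero afterwards. The third is to try many values of $\Theta$ and keep the policy that performs best. Their companion theorem, on convex action sets shared by all states of a layer, has a separate and direct proof that we do not revisit.

The way we use the probes comes from imitation learning. AggreVaTe \citep{ross2014} follows the current policy until a random step, tries an action, lets an expert finish the episode, and passes the result to an online learner. \citet{sun2017} develop gradient versions of this scheme. Our contribution is to notice that the ball structure supplies a substitute for the expert, and that this makes hierarchical exploration unnecessary. The optimization tools are standard: the squared-distance analysis of projected gradient steps \citep{zinkevich2003}, a one-point gradient estimate in the spirit of \citet{flaxman2005}, and random stopping followed by repetition and validation \citep{ghadimi2013}.

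Other positive results concern different settings. The algorithms for low Bellman rank \citep{jiang2017} and bilinear classes \citep{du2021} observe states and per-step rewards, and optimize optimistically over a function class. \citet{chen2025} need only total rewards, but they observe states and their bounds depend on a coverability coefficient. The efficient algorithm of \citet{fan2026} assumes linear Bellman completeness. We use none of these results. The only result our proof quotes is Hoeffding's inequality.

\section{The Gradient-BallRL Algorithm}\label{sec-alg}

\subsection{Intuition and key ideas}

\paragraph{A Substitute for the Expert.} At a state $s$, the zero action falls short of the best action by exactly $\Theta\rho(s)$ in $Q^*$-value. If we refund this amount at every step, playing zero earns as much as an optimal policy does in the original MDP. Adding the refunds means recording $R+\Theta S$ instead of $R$.

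\paragraph{One Vector for Signal and Loss.} Follow the policy $u$ before step $h$, play a direction $z$ at step $h$, and play zero afterwards. The mean of $R+\Theta S$ is then an affine function of $z$ with slope
\begin{equation}\label{eq-g}
g_h(u)=\EE^u[\rho(s_h)]\,\theta_h^*.
\end{equation}
The same vectors give the suboptimality: $\Delta(u)=\sum_h\langle g_h(u),u_h^*-u_h\rangle$, where $u_h^*$ is the direction of $\theta_h^*$. So a small step along these slopes reduces the squared distance to $u^*$ at a rate proportional to $\Delta(u)$.

\paragraph{Guessing the Norm.} We replace the unknown $\Theta$ by a uniformly random guess $\xi$. Independent repetitions then take care of both bad guesses and unlucky runs.

\subsection{Algorithm and Sample Complexity}

In Algorithm~\ref{alg-main}, all random draws are independent and uniform.

\begin{algorithm}[ht]
\caption{Gradient-BallRL}\label{alg-main}
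\begin{algorithmic}[1]
\State \textbf{Input:} $d,H,\gamma,T,N,M$.
\For{each of $N$ runs}
  \State Draw $\xi\in[0,1]$ and $\tau\in\{0,\dots,T-1\}$. Set $u=(0,\dots,0)$.
  \For{$t=1,\dots,\tau$}
    \State Draw $h\in\{1,\dots,H\}$ and $z\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$.\label{line-draw}
    \State Play the policy $(u_1,\dots,u_{h-1},z,0,\dots,0)$ once, and observe $R$ and $S$.
    \State $u_h\gets\Pi\big(u_h+\gamma(R+\xi S)z\big)$.\label{line-update}
  \EndFor
  \State Record $u$ as a candidate, and play it for $M$ fresh episodes.
\EndFor
\State \textbf{Output:} a candidate with the largest average reward over its $M$ episodes.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-main}
Suppose Assumptions~\ref{ass-linear}--\ref{ass-bound} hold. Given $\epsilon,\delta\in(0,1)$, set
\[
\gamma=\frac{\epsilon}{20Hd},\qquad
T=\Big\lceil\frac{H}{2\gamma^2}\Big\rceil,\qquad
N=\Big\lceil\frac2\gamma\log\frac2\delta\Big\rceil,\qquad
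M=\Big\lceil\frac8{\epsilon^2}\log\frac{4N}\delta\Big\rceil.
\]
Then, in the trajectory learning setting, the output of Algorithm~\ref{alg-main} is $\epsilon$-optimal with probability at least $1-\delta$. The number of trajectories is at most
\[
N(T+M)=\tO\Big(\frac{H^4d^3}{\epsilon^3}\Big),
\]
and each costs $\mathcal O(Hd)$ arithmetic operations.
\end{theorem}

\paragraph{Proof Sketch of Theorem~\ref{thm-main}.} If $|\xi-\Theta|\le\gamma$, each update lowers the expected squared distance to $u^*$ by at least $2\gamma\Delta(u)/(Hd)-8\gamma^2$. This squared distance starts at $H$ and stays nonnegative, so a random iterate has expected suboptimality at most $\epsilon/4$. With high probability one of the $N$ candidates is therefore $\epsilon/2$-optimal, and the final comparison loses at most another $\epsilon/2$.

\section{Conclusion}\label{sec-conclusion}

With ball structure action sets, linear $Q^*$ learning needs no bookkeeping for exploration. A step at which the current policy gathers little information is also a step at which it loses little, and gradient updates exploit this automatically. As in \citet{jia2023}, the common norm $\Theta$ reduces the unknown refund to a single number, and searching for that number accounts for the third power of $1/\epsilon$. We leave open whether an equally simple and efficient method can avoid this search or handle unequal norms.

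\appendix

\section{Proof of Theorem~\ref{thm-main}}\label{app-proof}

Write $\theta_h^*=\Theta u_h^*$ with $\|u_h^*\|=1$, choosing the unit vectors arbitrarily if $\Theta=0$. Let $D(u)=\sum_{h=1}^H\|u_h-u_h^*\|^2$, and recall from \eqref{eq-g} that $g_h(u)=\EE^u[\rho(s_h)]\,\theta_h^*$.

\begin{lemma}\label{lem-identity}
For every $u\in B^H$,
\begin{align}
\EE^u[R+\Theta S]&=J^*+\sum_{h=1}^H\langle g_h(u),u_h\rangle,\label{eq-signal}\\
\Delta(u)&=\sum_{h=1}^H\langle g_h(u),u_h^*-u_h\rangle.\label{eq-loss}
\end{align}
\end{lemma}

\begin{proof}
Maximizing $Q_h^*(s,\cdot)$ over the ball gives $V_h^*(s)=\langle\varphi(s),\theta_h^*\rangle+\Theta\rho(s)$. Hence, under the policy $u$,
\[
Q_h^*(s_h,a_h)-V_h^*(s_h)=\rho(s_h)\big(\langle\theta_h^*,u_h\rangle-\Theta\big).
\]
By \eqref{eq-bellman}, the left side has mean $\EE^u[R_h+V_{h+1}^*(s_{h+1})-V_h^*(s_h)]$. Taking means and summing over $h$ yields
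\[
J(u)-J^*=\sum_{h=1}^H\langle g_h(u),u_h\rangle-\Theta\,\EE^u[S].
\]
This is \eqref{eq-signal}. It is also \eqref{eq-loss}, because $\Theta\,\EE^u[S]=\sum_h\langle g_h(u),u_h^*\rangle$.
\end{proof}

The next lemma shows that an update makes progress in proportion to the suboptimality.

\begin{lemma}\label{lem-step}
Fix $u\in B^H$ and $\xi\in[0,1]$ with $|\xi-\Theta|\le\gamma$. Let $u'$ be the result of applying lines~\ref{line-draw}--\ref{line-update} of Algorithm~\ref{alg-main} to $u$. Then
\[
\EE[D(u')]\le D(u)-\frac{2\gamma}{Hd}\,\Delta(u)+8\gamma^2.
\]
\end{lemma}

\begin{proof}
Given $h$ and $z$, the policy $(u_1,\dots,u_{h-1},z,0,\dots,0)$ induces the same law of $s_1,\dots,s_h$ as $u$, so it has the same vectors $g_1,\dots,g_h$. Applying \eqref{eq-signal} to it gives
\[
\EE[R+\Theta S\mid h,z]=J^*+\sum_{k<h}\langle g_k(u),u_k\rangle+\langle g_h(u),z\rangle.
\]
Only the last term depends on $z$. Since $\EE[z]=0$ and $\EE[zz^\top]=I/d$, we get $\EE[(R+\Theta S)z\mid h]=g_h(u)/d$. Take the inner product with $u_h^*-u_h$, average over $h$, and use \eqref{eq-loss}:
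\begin{equation}\label{eq-key}
\EE\big[(R+\Theta S)\langle z,u_h^*-u_h\rangle\big]=\frac{\Delta(u)}{Hd}.
\end{equation}
The update changes only $u_h$, and $\Pi$ does not increase the distance to $u_h^*$. Expanding the square therefore gives
\begin{align*}
D(u')&\le D(u)-2\gamma(R+\xi S)\langle z,u_h^*-u_h\rangle+\gamma^2(R+\xi S)^2\\
&\le D(u)-2\gamma(R+\Theta S)\langle z,u_h^*-u_h\rangle+4\gamma^2+4\gamma^2,
\end{align*}
where we used $|\xi-\Theta|S\le\gamma$, $|\langle z,u_h^*-u_h\rangle|\le2$ and $0\le R+\xi S\le2$. Now take expectations and apply \eqref{eq-key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
\textbf{One Run.} Condition on a guess $\xi$ with $|\xi-\Theta|\le\gamma$. Such a guess is drawn with probability at least $\gamma$. Let $u^0=0,u^1,\dots,u^T$ be the iterates the inner loop would produce if it ran for $T$ updates. The candidate is $u^\tau$, and $\tau$ is independent of this sequence. Sum Lemma~\ref{lem-step} over $t=0,\dots,T-1$. Since $D(u^0)=H\le2\gamma^2T$ and $D(u^T)\ge0$, we obtain
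\[
\EE[\Delta(u^\tau)]=\frac1T\sum_{t=0}^{T-1}\EE[\Delta(u^t)]
\le\frac{Hd}{2\gamma}\Big(\frac HT+8\gamma^2\Big)\le5Hd\gamma=\frac\epsilon4.
\]
As $\Delta\ge0$, Markov's inequality gives $\Delta(u^\tau)\le\epsilon/2$ with conditional probability at least $1/2$. So each run produces an $\epsilon/2$-optimal candidate with probability at least $\gamma/2$.

\medskip\noindent\textbf{Selection.} The runs are independent, so the probability that no candidate is $\epsilon/2$-optimal is at most $e^{-\gamma N/2}\le\delta/2$. By Hoeffding's inequality \citep{hoeffding1963}, the average of $M$ independent $[0,1]$-valued variables differs from its mean by more than $x$ with probability at most $2e^{-2Mx^2}$. Thus all $N$ average rewards are within $\epsilon/4$ of the values of their candidates, except with probability at most $2Ne^{-M\epsilon^2/8}\le\delta/2$. Outside these two failure events, the output has value at least $J^*-\epsilon/2-2\cdot\epsilon/4=J^*-\epsilon$.

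\medskip\noindent\textbf{Cost.} Each run uses at most $T+M$ trajectories, and $N=\tO(Hd/\epsilon)$, $T=\mathcal O(H^3d^2/\epsilon^2)$ and $M=\tO(1/\epsilon^2)$. Writing down a policy and performing an update take $\mathcal O(Hd)$ operations.
\end{proof}

\end{document}
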